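\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\begin{document}
\title{SVM games with private data in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sbihi and Couellan obtained the maximum margin classifier in a smooth reflexive Banach space from the Nash equilibria of a two-player game. We ask whether this game still has a pure equilibrium when the data are private, so that each player knows only the law of the other class. Let $\kappa(X)$ be the threshold, for the ratio of the diameter of the classes to their distance, below which the answer is always positive. We show that $\kappa(X)>0$ if and only if the unit sphere of $X$ has uniformly positive curvature and the second derivative of the norm is Lipschitz on it. This forces $X$ to be isomorphic to a Hilbert space, and it excludes $L^p$ for $p\neq2$. We also show that $\kappa(X)\leq1$, with equality if and only if $X$ is a Hilbert space. Finally, we compare the equilibrium hyperplanes with the robust SVM classifier.
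\end{abstract}

\section{Introduction}

Training a hard margin Support Vector Machine (SVM) \cite{Vap} amounts to finding a pair of nearest points in the convex hulls of two classes \cite{BenBre}. This description needs no inner product. Large margin classification was developed in Banach spaces by Der and Lee \cite{DerLee}, and Sbihi and Couellan \cite{SbiCou} treated uncertain data in that setting.

The nearest point problem can be turned into a game, as was done in \cite{Cou} for Euclidean spaces and in \cite{SbiCou} for Banach spaces. Each of two players owns a class and names a point in it. The two points determine a hyperplane, and each player is paid the distance from this hyperplane to its own class. By \cite[Theorem 4]{SbiCou}, in every smooth reflexive space the pure Nash equilibria are exactly the nearest pairs. The authors suggest this formulation for situations in which neither player may see the data of the other. It differs from the games of adversarial learning (see for instance \cite{BalEtAl}), where a learner faces an attacker.

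In a Nash equilibrium, however, the point named by each player depends on both classes. If the data are private and the game is played once, a player's point can depend only on its own class and on its belief about the other one. The appropriate notion is then Harsanyi's Bayesian equilibrium \cite{Har}. Mixed equilibria exist by Glicksberg's theorem \cite{Gli}, but they need not make the classifier a function of the data. The usual results on pure equilibria do not apply directly, since the expected payoffs need not be quasiconcave, and the purification theorems of \cite{MilWeb,RadRos} require atomless private information. To our knowledge, the existence of pure equilibria for the SVM game with private data has not been studied, even in the Euclidean plane.

We show that this question, unlike its full information version, detects Hilbert spaces both isomorphically and isometrically. Section \ref{sec-problem} defines the threshold $\kappa(X)$ below which pure equilibria always exist. In Section \ref{sec-plane} we prove that the existence of equilibria in very simple games, with at most two data points per class, controls the curvature of every planar section of the unit ball. No second derivative is assumed to exist. This leads in Section \ref{sec-existence} to a complete description of the spaces with $\kappa(X)>0$. In Section \ref{sec-hilbert} we prove that Hilbert spaces have threshold exactly $1$ and that all other spaces have a smaller one. For this we establish, for regular norms, a one-sided version of a characterization of inner product spaces due to Baronti \cite{Bar}. Section \ref{sec-robust} returns to the robust classifier of \cite{SbiCou}.

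\section{Problem statement}\label{sec-problem}

Throughout, $X$ is a real Banach space of dimension at least two. We assume that it is smooth: each $z\neq0$ has a unique norming functional $u(z)\in X^*$, with $\|u(z)\|=1$ and $\pr{z}{u(z)}=\|z\|$. The map $u$ is the G\^ateaux derivative of the norm and is norm to weak* continuous. Reflexivity is not assumed.

As in \cite{SbiCou}, two points $x\neq y$ determine the hyperplane
$$H(x,y)=\Big\{p\in X:\ \Big\langle p-\frac{x+y}2,\,u(x-y)\Big\rangle=0\Big\}.$$
The signed distance from a point $c$ to $H(x,y)$ is
\begin{equation}\label{eq-f}
f(x,y,c)=\tfrac12\|x-y\|+\pr{c-x}{u(x-y)}.
\end{equation}
Hence a player who owns a compact convex set $A$, and plays $x\in A$ against $y\notin A$, receives
$$v_A(x,y)=\dist(H(x,y),A)=\Big[\min_{c\in A}f(x,y,c)\Big]_+ .$$
This function is continuous, because $A$ is compact. The following fact is implicit in \cite{SbiCou}.

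\begin{lemma}\label{lem-point}
The maximum of $v_A(\cdot,y)$ on $A$ is $\frac12\dist(y,A)$. It is attained exactly at the points of $A$ nearest to $y$.
\end{lemma}

\begin{proof}
If $c$ is a nearest point, then
$$f(x,y,c)=\pr{c-y}{u(x-y)}-\tfrac12\|x-y\|\leq\dist(y,A)-\tfrac12\|x-y\|.$$
The right side is less than $\frac12\dist(y,A)$ unless $x$ is a nearest point. If $x$ is one, then $\pr{c-x}{u(x-y)}\geq0$ for all $c\in A$, so $v_A(x,y)=\frac12\|x-y\|$.
\end{proof}

A \emph{private game} consists of two finite families $(A_i)$ and $(B_j)$ of nonempty compact convex sets, called types, and a probability $(\pi_{ij})$ with positive marginals. A type should be thought of as the convex hull of one realisation of an uncertain class. We require the compact convex sets
$$K_+=\mathrm{co}\bigcup_iA_i,\qquad K_-=\mathrm{co}\bigcup_jB_j$$
to be disjoint. A pair $(i,j)$ is drawn from $\pi$; the first player learns $i$ and the second learns $j$. A \emph{pure equilibrium} is a choice of points $x_i\in A_i$ and $y_j\in B_j$ such that, for all $i$ and $j$,
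$$x_i\in\operatorname*{argmax}_{x\in A_i}\sum_j\pi_{ij}\,v_{A_i}(x,y_j),\qquad
y_j\in\operatorname*{argmax}_{y\in B_j}\sum_i\pi_{ij}\,v_{B_j}(y,x_i).$$
In a \emph{mixed equilibrium} the points are replaced by Borel probability measures. A game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed equilibrium \cite{Gli}. Treating each type as a player, we see that every private game has one. With a single type on each side we recover the game of \cite{SbiCou}.

The \emph{spread} of a private game is
$$\frac{\max(\diam\,K_+,\diam\,K_-)}{\dist(K_+,K_-)}.$$
A small spread means that the classes are well separated. We study the constant
$$\kappa(X)=\sup\{\kappa\geq0:\ \mbox{every private game of spread at most $\kappa$ has a pure equilibrium}\}.$$
We call a private game \emph{simple} if each player has at most two types, $i$ and $j$ are independent, and every type is a segment or a point. All our games without pure equilibrium will be simple.

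\section{A planar detour}\label{sec-plane}

A \emph{frame} is a pair $(z,e)$ of unit vectors with $\pr{e}{u(z)}=0$. Given a frame, put
$$N(t)=\|z+te\|.$$
This function is convex and $C^1$, with $N(0)=1$, $N'(0)=0$ and $|N'|\leq1$. The frame is \emph{exposed} if $N'(t)\neq0$ for all $t\neq0$.

We let a real number $a$ stand for the point $z+ae$ when it is played by the first player, and a real number $b$ stand for $be$ when it is played by the second. These two lines are at distance $1$. For $A=[\alpha,\beta]$, formula \eqref{eq-f} gives
\begin{equation}\label{eq-line}
v_A(a,b)=\begin{cases}
\big[\frac12N(a-b)-(a-\alpha)N'(a-b)\big]_+,&a\geq b,\\[2pt]
\big[\frac12N(a-b)+(\beta-a)N'(a-b)\big]_+,&a\leq b.
\end{cases}
\end{equation}
The differentials in $a$ of the two brackets are
\begin{equation}\label{eq-diff}
-(a-\alpha)\,dN'(a-b)-\tfrac12N'(a-b)\,da,\qquad(\beta-a)\,dN'(a-b)-\tfrac12N'(a-b)\,da .
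\end{equation}
For an exposed frame, the first bracket is therefore strictly decreasing and the second is strictly increasing.

In the rest of this section we fix $0<r\leq1/16$ and assume that
\begin{equation}\label{eq-H}
\mbox{every simple game of spread at most $4r$ has a pure equilibrium.}
\end{equation}
To each frame we attach the atomless positive measure
$$\omega=(r+|t|)\,dN'(t)+\tfrac12|N'(t)|\,dt .$$

\begin{proposition}\label{prop-key}
Assume \eqref{eq-H}. Consider an exposed frame, and two points $-r\leq s<0<t\leq r$ in the support of $dN'$. Then, for $0<\eps\leq\min(t,-s)$,
\begin{equation}\label{eq-key}
\omega[t-\eps,t]\ \omega[s,s+\eps]\ \leq\ \omega[t,t+\eps]\ \omega[s-\eps,s].
\end{equation}
\end{proposition}

\begin{proof}
Let $\ell=t-s$ and $A=[-r,\ell+r]$. All the types used below lie within this interval, on their respective lines. Its length is at most $4r\leq1/4$, so the positive parts in the payoffs can be dropped. Put
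$$F_{\lambda,b,b'}(a)=\lambda v_A(a,b)+(1-\lambda)v_A(a,b'),\qquad a\in A,\quad0\leq\lambda\leq1.$$
By \eqref{eq-diff},
\begin{equation}\label{eq-F}
F_{\lambda,0,\ell}(a)=\tfrac12-\lambda\,\omega[0,a]-(1-\lambda)\,\omega[a-\ell,0],\qquad0\leq a\leq\ell .
\end{equation}
Suppose that $t$ maximizes $F_{\lambda,0,\ell}$ for some $\lambda$. Then $0<\lambda<1$, and comparison with $t\pm\eps$ gives
$$(1-\lambda)\,\omega[s,s+\eps]\leq\lambda\,\omega[t,t+\eps],\qquad
\lambda\,\omega[t-\eps,t]\leq(1-\lambda)\,\omega[s-\eps,s].$$
Multiplying these inequalities yields \eqref{eq-key}. We therefore suppose that $t$ is a maximizer for no $\lambda$, and construct a game contradicting \eqref{eq-H}.

\medskip\noindent\emph{Step 1: the best reply jumps.}
The argmax correspondence has a closed graph. Hence there is $0<\zeta<\frac12\min(t,-s)$ such that $F_{\lambda,b,b'}$ has no maximizer in $[t-\zeta,t+\zeta]$ whenever $0\leq\lambda\leq1$, $|b|<\zeta$ and $|b'-\ell|<\zeta$. We only consider such parameters. We call a maximizer \emph{left} or \emph{right} according to its side of this interval.

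All maximizers lie in $[b,b']$, where $v_A(\cdot,b)-v_A(\cdot,b')$ is strictly decreasing. The usual single crossing argument (add the two optimality inequalities) shows that, if $\lambda<\lambda'$, every maximizer for $\lambda'$ is at most every maximizer for $\lambda$. The values of $\lambda$ admitting a right maximizer form a closed set containing $0$ but not $1$. Those admitting a left maximizer form a closed set containing $1$ but not $0$. These two sets cover $[0,1]$, so they meet, and by monotonicity they meet in a single point $\Lambda(b,b')\in(0,1)$. Moreover,
\begin{equation}\label{eq-jump}
\mbox{all maximizers are right if $\lambda<\Lambda(b,b')$, and left if $\lambda>\Lambda(b,b')$.}
\end{equation}
The function $\Lambda$ is bounded and has a closed graph, so it is continuous.

\medskip\noindent\emph{Step 2: moving the opponent to the right favours the left reply.}
Let $\lambda_0=\Lambda(0,\ell)$ and $\zeta'=\zeta/2$. By \eqref{eq-line}, for $0\leq a\leq\ell$,
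$$F_{\lambda_0,\zeta',\ell+\zeta'}(a+\zeta')=F_{\lambda_0,0,\ell}(a)-\zeta'\Psi(a),\qquad
\Psi(a)=\lambda_0N'(a)+(1-\lambda_0)N'(a-\ell).$$
Let $a_0$ be a left maximizer of $F_{\lambda_0,0,\ell}$. Since $t$ lies in the support of $dN'$, we have $\Psi(a)>\Psi(a_0)$ for $a\geq t+\zeta'$. Thus $F_{\lambda_0,\zeta',\ell+\zeta'}$ has no right maximizer, which means that
$$\Lambda(\zeta',\ell+\zeta')<\Lambda(0,\ell).$$
So $\Lambda$ fails to be nondecreasing in at least one of its variables. Passing to the frame $(z,-e)$ and to the coordinate $\ell-a$ preserves $A$, replaces $(s,t)$ by $(-t,-s)$, and replaces $\Lambda(b,b')$ by $1-\Lambda(\ell-b',\ell-b)$. We may therefore assume that the failure occurs in the first variable: $\Lambda(p,b')>\Lambda(p',b')$ for some $b'$ and some $p<p'$. Let $b$ be the smallest minimizer of $\Lambda(\cdot,b')$ on $[p,p']$. Then $b>p$, and for every small $\eta>0$ we can choose $\lambda$ with
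\begin{equation}\label{eq-lambda}
\Lambda(b,b')<\lambda<\min\{\Lambda(y,b'):\ b-\eta\leq y\leq b-\eta/2\}.
\end{equation}

\medskip\noindent\emph{Step 3: an opponent who follows.}
Fix a point $t_0\in(-r/2,0)$ at which $N'$ is differentiable. We have
$$N'(t_0)<0<N'(t-\zeta-b)<N'(t+\zeta-b).$$
Hence there is $\rho\in(0,1)$ such that the nondecreasing function
$$P(a)=\rho N'(a-b)+(1-\rho)N'(t_0)$$
satisfies $P(t-\zeta)<0<P(t+\zeta)$. Neither $t_0$ nor $\rho$ depends on $\eta$.

Give the first player the types $A$ and $\{b+t_0\}$, with probabilities $\rho$ and $1-\rho$. Independently, give the second player the types $B=[b-\eta,b]$ and $\{b'\}$, with probabilities $\lambda$ and $1-\lambda$. This is a simple game of spread at most $4r$.

If type $B$ plays $b-\tau$, where $0\leq\tau\leq\eta$, its payoff against $a$ is
$$\tfrac12N(a-b+\tau)-\tau N'(a-b+\tau)+\eta\min\{0,N'(a-b+\tau)\}.$$
Let $W_a(\tau)$ be its expected payoff when type $A$ plays $a$. Since $N'$ is uniformly continuous, and differentiable at $t_0$,
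$$W_a(\tau)-W_a(0)=-\tfrac\tau2P(a)+\tau\,o(1)+E,$$
where $E=\eta\,o(1)$, and $E=0$ if $a\geq b$. Here $o(1)$ tends to $0$ with $\eta$, uniformly in $a\in A$ and $\tau\in[0,\eta]$. For small $\eta$ this has two consequences. If $a\geq t+\zeta$, the only best reply of $B$ is $b$. If $a\leq t-\zeta$, then $W_a(\eta)>W_a(\tau)$ for $\tau\leq\eta/2$, so every best reply of $B$ lies in $[b-\eta,b-\eta/2]$.

In a pure equilibrium, $B$ plays some $y$ and $A$ plays a maximizer $a$ of $F_{\lambda,y,b'}$. If $a$ is right, then $y=b$, and $a$ is left by \eqref{eq-jump} and \eqref{eq-lambda}. If $a$ is left, then $y\leq b-\eta/2$, and $a$ is right for the same reason. So there is no pure equilibrium, which contradicts \eqref{eq-H}.
\end{proof}

We now turn \eqref{eq-key} into curvature bounds. Let $Y\subset X$ be a two-dimensional subspace. By John's theorem we may identify $Y$ with the complex plane so that $|x|\leq\|x\|\leq\sqrt2\,|x|$. Put
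$$n(\theta)=\|\exp(i\theta)\|,\qquad\mu=n+n''.$$
Then $\mu$ is an atomless positive measure on $\R/2\pi\mathbb Z$, of total mass $\int n\in[2\pi,2\sqrt2\pi]$. For a frame in $Y$, write $z+te=R(t)\exp(i\theta(t))$. The relations $R''=R\theta'^2$ and $2R'\theta'+R\theta''=0$ give, in the sense of distributions,
\begin{equation}\label{eq-polar}
N''=J\cdot(\mu\circ\theta),\qquad J=R\theta'^2 .
\end{equation}
For $|t|\leq1$ we have $1/\sqrt2\leq R\leq2$, and $R^2|\theta'|$ is a constant in $[1/2,1]$. So on $[-1,1]$ the functions $J$ and $|\theta'|$ are Lipschitz, bounded, and bounded away from zero, with universal constants.

\begin{proposition}\label{prop-curv}
Assume \eqref{eq-H}. There is a constant $C$, depending only on $r$, such that in every plane $Y\subset X$ the measure $\mu$ has a $C$-Lipschitz density with values in $[1/C,C]$.
\end{proposition}

\begin{proof}
The constant $C$ may change from line to line.

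\medskip\noindent\emph{Step 1: $\mu$ has full support.}
Otherwise, let $(\theta_1,\theta_2)$ be a maximal open arc of measure zero. As $\mu$ is atomless, every arc $(\theta,\theta_1)$ has positive measure and contains uncountably many points of the support. All but countably many points of the support are directions of exposed frames.

Fix a point $\theta_0<\theta_1$ of the support, close to $\theta_1$, and take positively oriented exposed frames whose directions increase to $\theta_1$. Let $s<0<t$ be the parameters of $\theta_0$ and $\theta_1$ in such a frame. They lie in $[-r,r]$ if $\theta_0$ was chosen close enough, and $t\to0$. For small $t$,
$$\omega[0,t]\geq rN'(t),\qquad\omega[t,2t]=\tfrac t2N'(t),\qquad\omega[s,s+t]\geq\tfrac t2|N'(s+t)|.$$
So \eqref{eq-key} with $\eps=t$ gives $r|N'(s+t)|\leq\omega[s-t,s]$. By \eqref{eq-polar}, the left side stays away from zero because $\mu(\theta_0,\theta_1)>0$, whereas the right side tends to zero because $\mu$ is atomless. This is a contradiction. Consequently every frame is exposed and every $dN'$ has full support.

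\medskip\noindent\emph{Step 2: $\mu$ is absolutely continuous.}
Fix a frame and an integer $k\geq2$. Put $\eps=r/k$ and $\omega_j=\omega[j\eps,(j+1)\eps]$. By \eqref{eq-key}, there is $\gamma_k\in\R$ such that
$$\omega_i/\omega_{i-1}\leq\exp(\gamma_k\eps)\leq\omega_j/\omega_{j-1},\qquad-k<i<0<j<k.$$
Therefore
\begin{equation}\label{eq-geom}
\omega_j\geq\exp(\gamma_kj\eps)\,\omega_0,\qquad\omega_{-1-j}\geq\exp(-\gamma_kj\eps)\,\omega_{-1},\qquad0\leq j<k.
\end{equation}
Since $|N'|\leq1$, we have $\omega[-r,r]\leq5r$. Summing the family in \eqref{eq-geom} whose exponents are nonnegative, and using the convexity of the exponential, we get
\begin{equation}\label{eq-mass}
\min(\omega_0,\omega_{-1})\,\exp\big(|\gamma_k|(r-\eps)/2\big)\leq5\eps .
\end{equation}
As $\omega\geq r\,dN'$ and the frame is arbitrary, the distribution function of $\mu$ has no point where its two-sided derivative is $+\infty$. By de la Vall\'ee Poussin's theorem \cite[Chapter IV, \S9]{Sak}, the singular part of a continuous nondecreasing function is concentrated on the set of such points. So $\mu$ has a density, which we also denote by $\mu$.

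\medskip\noindent\emph{Step 3: $\mu$ is bounded and Lipschitz.}
Take a frame whose direction $\theta$ is a Lebesgue point of $\mu$ with $\mu(\theta)>0$, and let $m=J(0)\mu(\theta)$. As $k\to\infty$, both $\omega_0/\eps$ and $\omega_{-1}/\eps$ tend to $rm$. By \eqref{eq-mass}, a subsequence of $(\gamma_k)$ has a finite limit $\gamma$. In the limit, \eqref{eq-mass} and \eqref{eq-geom} become
\begin{gather}
rm\exp(|\gamma|r/2)\leq5,\label{eq-gamma}\\
(r+|t|)N''(t)+\tfrac12|N'(t)|\geq rm\exp(\gamma t)\quad\mbox{for almost every }|t|\leq r.\label{eq-minorant}
\end{gather}
By \eqref{eq-gamma}, $m\leq C$ and $m|\gamma|\leq C$. The first bound shows that $\mu\leq C$ almost everywhere, so $N''\leq C$ and $|N'(t)|\leq C|t|$ on $[-r,r]$. Now \eqref{eq-minorant} gives $N''(t)\geq m-C|t|$ almost everywhere on $[-r,r]$. By \eqref{eq-polar},
$$\mu(\tilde\theta)\geq\mu(\theta)-C|\tilde\theta-\theta|$$
for all Lebesgue points $\tilde\theta$ within distance $1/C$ of $\theta$. This is trivially true if $\mu(\theta)=0$. Hence $\mu$ has a $C$-Lipschitz representative.

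\medskip\noindent\emph{Step 4: $\mu$ is bounded below.}
Inequality \eqref{eq-minorant} now holds for all $|t|\leq r$, with equality at $t=0$. If $\mu$ is positive and differentiable at $\theta$, comparing the one-sided derivatives at $0$ gives
$$|N'''(0)-\gamma m|\leq\frac{3m}{2r}.$$
Together with \eqref{eq-polar} and \eqref{eq-gamma}, this yields
$$|(\log\mu)'|\leq C(1+|\log\mu|)\quad\mbox{almost everywhere on }\{\mu>0\}.$$
At some point $\mu$ equals its mean value, which lies in $[1,\sqrt2]$. By Gronwall's lemma, $|\log\mu|\leq C$ on the component of $\{\mu>0\}$ containing that point. By continuity, this component is the whole circle.
\end{proof}

\section{An existence theorem for private games}\label{sec-existence}

We say that the norm of $X$ is \emph{regular} if it is twice Fr\'echet differentiable away from $0$, its second derivative $z\mapsto Q_z$ is Lipschitz on the unit sphere, and there is $c_0>0$ such that
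$$Q_z(e,e)\geq c_0\qquad\mbox{for every frame }(z,e).$$
Hilbert norms are regular, and so is the norm $(\|x\|_2^4+\|x\|_4^4)^{1/4}$ on $\ell^2$. A regular norm is strictly convex.

\begin{theorem}\label{thm-existence}
For a smooth Banach space $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $\kappa>0$, every mixed equilibrium of every private game of spread at most $\kappa$ is pure.
\item[(ii)] $\kappa(X)>0$.
\item[(iii)] For some $\kappa>0$, every simple game of spread at most $\kappa$ has a pure equilibrium.
\item[(iv)] The norm of $X$ is regular.
\end{enumerate}
\end{theorem}

The implication from (iv) to (i) rests on a growth estimate, which will serve again in Section \ref{sec-robust}.

\begin{lemma}\label{lem-growth}
If the norm is regular, there are $\kappa_0\in(0,1/4]$ and $c_1>0$ with the following property. Let $K_\pm$ be compact convex sets at distance $1$, of diameter at most $\kappa_0$. Then on $K_+\times K_-\times K_+$ the function $f$ is positive and $1$-Lipschitz in each variable. Moreover, let $A\subset K_+$ be compact and convex, let $\nu$ be a Borel probability on $K_-$, and let $\bar x$ maximize $F=\int v_A(\cdot,y)\,d\nu(y)$ on $A$. Then
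$$F(x)\leq F(\bar x)-c_1\|x-\bar x\|^2\qquad\mbox{for all }x\in A.$$
\end{lemma}

\begin{proof}
By homogeneity, $Q_z(\cdot,z)=0$, and there is $L$ such that $Q$ is bounded by $L$ and $L$-Lipschitz on $\{\|z\|\geq1\}$. Choose $\kappa_0\leq1/4$ with $L\kappa_0\leq\min(1/32,c_0/8)$. The convex set $Z=K_+-K_-$ has diameter at most $2\kappa_0$. On it, $1\leq\|z\|\leq3/2$ and $u$ is $L$-Lipschitz. Clearly $f\geq\frac12-\kappa_0>0$.

For a unit vector $h$, let $\phi(s)=f(x+sh,y,c)$, where $x+sh\in K_+$, and write $z=x+sh-y$. Then
\begin{equation}\label{eq-phi}
\phi'(s)=-\tfrac12\pr{h}{u(z)}+Q_z(h,c-x-sh).
\end{equation}
Thus $|\phi'|\leq\frac12+L\kappa_0\leq1$. The derivative of $f$ in $y$ obeys the same bound, and the Lipschitz bound in $c$ is obvious. By \eqref{eq-phi}, $\phi'$ is Lipschitz, and almost everywhere
$$\phi''\leq-\tfrac32Q_z(h,h)+L\kappa_0 .$$

Now consider a segment $\{\bar x+sh:0\leq s\leq\ell\}\subset A$, and the functions $\phi$ along it for all $y\in K_-$ and $c\in A$. Fix $z_0\in Z$ and let $\rho=\pr{h}{u(z_0)}$. For $z\in Z$ we have $|\pr{h}{u(z)}-\rho|\leq1/16$, and so $|\phi'+\rho/2|\leq1/16$.

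If $|\rho|\geq1/4$, all the functions $\phi$ are monotone in the same direction, with slope at least $1/16$ in absolute value. This property passes to minima and averages, hence to $F$. As $\bar x$ is a maximizer, $F$ decreases along the segment, by at least $\ell/16\geq\ell^2/16$.

If $|\rho|<1/4$, the vector $h'=h-\pr{h}{u(z)}z/\|z\|$ lies in $\ker u(z)$ and has norm at least $1/2$. So $Q_z(h,h)=Q_z(h',h')\geq c_0/6$, and $\phi''\leq-c_0/8$. Hence $s\mapsto F(\bar x+sh)+c_0s^2/16$ is concave. Its right derivative at $0$ is nonpositive, so $F$ decreases by at least $c_0\ell^2/16$. We may take $c_1=\min(1,c_0)/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-existence}]
Assume (iv). After scaling, Lemma \ref{lem-growth} shows that in a game of spread at most $\kappa_0$ each type has a unique best reply to any mixed strategy of the opponent. This gives (i). Since mixed equilibria exist, (i) implies (ii), and (ii) clearly implies (iii).

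Assume (iii). Then \eqref{eq-H} holds for some $r$. By Proposition \ref{prop-curv}, in every plane the function $n''=\mu-n$ is bounded and Lipschitz, with constants independent of the plane. Every line lies in a two-dimensional subspace. So there is $C$ such that, for all $x$ and $h$, the function $s\mapsto\|x+sh\|$ has a locally Lipschitz second derivative wherever its value exceeds $1/4$, and its second and third derivatives are bounded there by $C\|h\|^2$ and $C\|h\|^3$.

Let $E\subset X$ be finite-dimensional, and let $g$ be the convolution of the norm of $E$ with a smooth probability density of small support. On $\{\|x\|>1/3\}$ we have
$$|D^2g(h,h)|\leq C\|h\|^2,\qquad|D^3g(h,h,h)|\leq C\|h\|^3 .$$
By polarization, $\|D^2g\|\leq2C$ and $\|D^3g\|\leq\frac92C$ there. Let the support shrink to $0$. By the Arzel\`a--Ascoli theorem, the norm of $E$ is $C^2$ on this set, and its second derivative is bounded by $2C$ and is $\frac92C$-Lipschitz along segments contained in the set.

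These constants do not depend on $E$. The mixed derivatives $Q_z(h,h')=\partial_h\partial_{h'}\|\cdot\|(z)$ therefore define bounded bilinear forms on $X$, and they satisfy the same estimates in operator norm. By Taylor's formula, $u$ and $Q$ are Fr\'echet derivatives. Being bounded and uniformly locally Lipschitz on the unit sphere, $Q$ is Lipschitz on it. Finally, for a frame, $Q_z(e,e)=N''(0)$ is bounded below by \eqref{eq-polar} and Proposition \ref{prop-curv}. So the norm is regular.
\end{proof}

\begin{corollary}\label{cor-Lp}
If $\kappa(X)>0$, then $X$ is isomorphic to a Hilbert space. If $1<p<\infty$ and $p\neq2$, every $L^p$ space of dimension at least two carries simple games of arbitrarily small spread without pure equilibrium. In infinite dimension, this remains true for every equivalent smooth norm on $L^p$.
\end{corollary}

\begin{proof}
For a regular norm and a unit vector $z$, the quadratic form $Q_z(h,h)+\pr{h}{u(z)}^2$ is equivalent to $\|h\|^2$. Two disjointly supported unit vectors of $L^p$ form a frame with $N(t)=(1+|t|^p)^{1/p}$, and $N''(0)$ is zero for $p>2$ and does not exist for $p<2$. The last assertion holds because an infinite-dimensional $L^p$ space with $p\neq2$ is not isomorphic to a Hilbert space.
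\end{proof}

\section{Geometry of the largest threshold}\label{sec-hilbert}

We now determine the largest possible value of $\kappa(X)$ and the spaces that attain it.

\begin{theorem}\label{thm-hilbert}
Every smooth Banach space satisfies $\kappa(X)\leq1$, and $\kappa(X)=1$ if and only if the norm comes from an inner product. In that case, every mixed equilibrium of a private game of spread at most $1$ is pure.
\end{theorem}

We need three lemmas. The first gives the lower bound in Hilbert spaces, the second gives an upper bound in terms of frames, and the third identifies the case of equality.

\begin{lemma}\label{lem-unique}
Let $A$ and $K$ be compact convex subsets of a Hilbert space, of diameter at most $1$, with $\dist(A,K)\geq1$. For every Borel probability $\nu$ on $K$, the function $F=\int v_A(\cdot,y)\,d\nu(y)$ has a unique maximizer on $A$.
\end{lemma}

\begin{proof}
For $x,c\in A$ and $y\in K$,
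\begin{equation}\label{eq-hilb}
2\|x-y\|\,f(x,y,c)=\|c-y\|^2-\|c-x\|^2\geq0,
\end{equation}
so the positive part in $v_A$ can be dropped. Suppose that $F$ has two maximizers. On the segment joining them, $F$ attains its minimum at an interior point $x$. Let $h$ be a unit vector along the segment, let $c_y$ be a Borel selection of minimizers of $f(x,y,\cdot)$ on $A$, and put $\phi_y(s)=f(x+sh,y,c_y)$. The function $\int\phi_y(s)\,d\nu(y)$ is at least $F(x+sh)$, with equality at $s=0$. It therefore has a local minimum at $0$, and
\begin{equation}\label{eq-locmin}
\int\phi_y'(0)\,d\nu=0,\qquad\int\phi_y''(0)\,d\nu\geq0 .
\end{equation}

Write $R_y=\|x-y\|$, $u_y=(x-y)/R_y$, and
$$p_y=\pr{c_y-x-\phi_y(0)u_y}{h},\qquad q_y=\pr{u_y}{h}/R_y .$$
Differentiate \eqref{eq-hilb} twice along the segment. Using $\phi_y(0)\geq0$ and the convexity of the norm, we obtain
\begin{equation}\label{eq-pq}
R_y\phi_y'(0)=p_y,\qquad R_y\phi_y''(0)\leq-1-2p_yq_y .
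\end{equation}
Let $y,y'\in K$. The formula for distances under inversion gives
$$|q_y-q_{y'}|\leq\frac{\|y-y'\|}{R_yR_{y'}}\leq\frac1{R_yR_{y'}}.$$
Since $0\leq\phi_y(0)\leq R_y/2$, the points $\phi_y(0)u_y$ and $\phi_{y'}(0)u_{y'}$ lie in the triangle with vertices $0$, $(x-y)/2$ and $(x-y')/2$. Hence $|p_y-p_{y'}|\leq1+\frac12\max(R_y,R_{y'})$, and
$$|p_y-p_{y'}|\,|q_y-q_{y'}|\leq\tfrac32 .$$
If $p_y<0<p_{y'}$, it follows that
$$q_y-q_{y'}\leq\frac{3}{2(p_{y'}-p_y)}\leq\frac3{8p_{y'}}-\frac3{8p_y}.$$
As $q$ is bounded, there is thus a real number $\gamma$ such that $q_y+3/(8p_y)$ is at most $\gamma$ when $p_y<0$ and at least $\gamma$ when $p_y>0$. Then $p_y(q_y-\gamma)\geq-3/8$ for every $y$, and \eqref{eq-pq} gives
$$R_y\big(\phi_y''(0)+2\gamma\phi_y'(0)\big)\leq-\tfrac14 .$$
Dividing by $R_y$ and integrating contradicts \eqref{eq-locmin}.
\end{proof}

Consider a frame in a strictly convex space. By \eqref{eq-diff}, the function
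$$g(t)=\tfrac12N(t)-tN'(t)$$
is strictly decreasing on $[0,\infty)$. It starts at $\frac12$ and tends to $-\infty$. Let $t_*(z,e)$ be its zero.

\begin{lemma}\label{lem-upper}
If $X$ is smooth and strictly convex, then $\kappa(X)\leq t_*(z,e)$ for every frame.
\end{lemma}

\begin{proof}
Write $t_*=t_*(z,e)$ and let $\ell=t_*+\eps$, with $\eps>0$ small. The first player has the single type $A=\{z+ae:0\leq a\leq\ell\}$. For $y\in X$ near $0$, put
$$F_{\lambda,y}(a)=\lambda\,v_A(z+ae,y)+(1-\lambda)\,v_A(z+ae,\ell e),\qquad0\leq a\leq\ell .$$
By \eqref{eq-line}, $v_A(z+ae,0)=[g(a)]_+$, and $v_A(z+ae,\ell e)\leq\frac12$ with equality only at $a=\ell$. Let $\lambda_0\in(0,1)$ be the least $\lambda$ for which
$$\max_{[0,t_*]}F_{\lambda,0}\geq(1-\lambda)/2.$$
For $\lambda<\lambda_0$, the only maximizer of $F_{\lambda,0}$ is $\ell$. For $\lambda=\lambda_0$, the maximum is $(1-\lambda_0)/2$. It is attained at $\ell$ and at some $a_0<t_*$, but nowhere in $[t_*,\ell)$.

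We claim that $a_0>0$ if $\eps$ is small. At $a=t_*-\eps$ we have
$$g(a)\geq\tfrac\eps2N'(a),\qquad v_A(z+ae,\ell e)\geq\tfrac12-2\eps|N'(-2\eps)|.$$
Hence $\lambda_0N'(t_*-\eps)\leq4|N'(-2\eps)|$, and $\lambda_0\to0$ as $\eps\to0$. So $F_{\lambda_0,0}(0)$ tends to $[\frac12N(-t_*)+t_*N'(-t_*)]_+<\frac12$, while the maximum tends to $\frac12$. This proves the claim. Fix such an $\eps$, and put $t_1=t_*+\eps/2$.

Let $\xi=t_*e-z$. The second player has the type $B=\{\tau\xi:0\leq\tau\leq\eta\}$ with probability $\lambda$, and the type $\{\ell e\}$ otherwise. The function
$$\pr{\xi}{u(z+ae)}=(t_*+a)N'(a)-N(a)$$
is strictly increasing for $a\geq0$ and vanishes at $t_*$. Also,
$$z+ae-\eta\xi=(1+\eta)(z+a_\eta e),\qquad a_\eta=\frac{a-\eta t_*}{1+\eta}<a,$$
and when $a_\eta\geq0$ we have
$$v_A(z+ae,\eta\xi)=\big[\tfrac12\|z+ae-\eta\xi\|-aN'(a_\eta)\big]_+ .$$
For small $\eta$, and $\lambda$ close to $\lambda_0$, we deduce the following.
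\begin{enumerate}
\item[(a)] The distance from $z+ae$ to $\tau\xi$ is strictly increasing in $\tau\in[0,\eta]$ if $a<t_*$, and strictly decreasing if $a\geq t_1$. By Lemma \ref{lem-point}, the best reply of $B$ is $0$ in the first case and $\eta\xi$ in the second.
\item[(b)] We have $v_A(z+a_0e,\eta\xi)>g(a_0)$, by (a) and the last display. For $a\geq t_1$ we have $v_A(z+ae,\eta\xi)=0$, since $g(t_1)<0$.
\item[(c)] For no $y\in B$ does $F_{\lambda,y}$ have a maximizer in $[t_*,t_1]$, since the argmax correspondence has a closed graph.
\end{enumerate}
Fix $\eta$. By (b), we can choose $\lambda<\lambda_0$ so close to $\lambda_0$ that $F_{\lambda,\eta\xi}(a_0)>(1-\lambda)/2$.

Suppose that in a pure equilibrium $A$ plays $z+ae$ and $B$ plays $y$. By (c), either $a<t_*$ or $a>t_1$. In the first case $y=0$, which forces $a=\ell$. In the second case $y=\eta\xi$, and $F_{\lambda,y}(a)\leq(1-\lambda)/2<F_{\lambda,y}(a_0)$. Both cases are impossible. The spread of the game tends to $\ell$ as $\eta\to0$, so $\kappa(X)\leq t_*+\eps$.
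\end{proof}

The inequality $t_*(z,e)\geq1$ means that $2N'(1)\leq N(1)$, that is,
\begin{equation}\label{eq-onesided}
\pr{z-e}{u(z+e)}\geq0 .
\end{equation}
Equality in \eqref{eq-onesided} for all frames is Baronti's condition, which characterizes inner product spaces \cite{Bar} (see \cite{Ami} for related criteria). We need the same conclusion from the inequality alone. The proof below does not use Baronti's theorem. It combines area computations in the tradition of Nordlander \cite{Nor} and Joly \cite{Jol} with the antinorm of a normed plane \cite{MarSwa}.

\begin{lemma}\label{lem-ellipse}
If a regular norm on a plane satisfies \eqref{eq-onesided} for every frame, then its unit circle is an ellipse.
\end{lemma}

\begin{proof}
Let $\wedge$ be a determinant on the plane. Parametrize the unit circle counterclockwise by a $C^2$ curve $z(s)$ such that $e=z'$ has norm one. The frames are the pairs $(z,\pm e)$. All integrals below are over one period. Put $D=z\wedge e>0$ and $\chi=D'/D$. Then
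$$e'=-\sigma z+\chi e,\qquad e\wedge e'=\sigma D,$$
where $\sigma>0$ because the curvature is positive. Applying $u(e)$ to the first identity gives $\chi=\sigma\pr{z}{u(e)}$, so $|\chi|\leq\sigma$.

Let $w_\pm=z\pm e$ and $N_\pm=\|w_\pm\|$. Then $w_-\wedge w_+=2D$, and
\begin{equation}\label{eq-w}
\begin{aligned}
2w_+'&=(1-\sigma+\chi)\,w_+-(1+\sigma+\chi)\,w_-,\\
2w_-'&=(1+\sigma-\chi)\,w_+-(1-\sigma-\chi)\,w_- .
\end{aligned}
\end{equation}
In particular $w_\pm\wedge w_\pm'=(1+\sigma\pm\chi)D>0$. So each of $e$, $w_+$ and $w_-$ turns monotonically once around the origin. By hypothesis, the functions
$$\beta_\pm=(1+\sigma\pm\chi)\,\frac{\pr{w_\mp}{u(w_\pm)}}{N_\pm}$$
are nonnegative. Applying $u(w_\pm)$ to \eqref{eq-w} gives
\begin{equation}\label{eq-beta}
\beta_\pm=1-\sigma\mp\big(\log(N_\pm^2/D)\big)' .
\end{equation}
We shall compare the two numbers
$$S=\int(1-\sigma)=\int\beta_+=\int\beta_-,\qquad V=\int|\chi| .$$

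\noindent\emph{Step 1: $V\leq S$.}
The antinorm $\|w\|_a=\max_{\|p\|\leq1}p\wedge w$ is $C^1$ away from $0$. Its derivative at $w$ is $p\wedge\cdot$, where $p$ is the unique maximizer. The function $\psi(w)=\log(\|w\|_a/\|w\|)$ depends only on the direction of $w$, and $\psi(e)=\log D$. So $V$ is the total variation of $\psi$ on the circle of directions, and hence also that of $\psi(w_+)$ over one period.

Let $p$ be the maximizer for $w_+$. By \eqref{eq-w},
$$2\,(\psi(w_+))'=\beta_+-(1+\sigma+\chi)\,\frac{p\wedge w_-}{p\wedge w_+}.$$
Write $p=\lambda w_-+\lambda'w_+$. Comparison with $w_-/N_-$ gives $\lambda N_-\geq1$. If $\lambda'>0$, the hypothesis would give $\pr{p}{u(w_-)}\geq1$. By strict convexity we would then have $p=w_-/N_-$, contradicting $\lambda'>0$. Thus $p\wedge w_-=-2D\lambda'\geq0$, and $2(\psi(w_+))'\leq\beta_+$. Since $\beta_+\geq0$,
$$V=2\int\big[(\psi(w_+))'\big]_+\leq\int\beta_+=S .$$

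\noindent\emph{Step 2: $S=V=0$.}
Let $D\Sigma_1$ and $D\Sigma_2$ be the areas of the sectors of the unit disc from $z$ to $e$ and from $e$ to $-z$. Their sum is constant, so
$$\big(D(\Sigma_1-\Sigma_2)\big)'=2(D\Sigma_1)'=e\wedge e'-z\wedge z'=(\sigma-1)D .$$
Dividing by $D$ and integrating by parts, we find
$$S=\int(\Sigma_2-\Sigma_1)\,\chi .$$
In the coordinates $(\xi_1,\xi_2)$ of the basis $(z,e)$, the two sectors have areas $\Sigma_1$ and $\Sigma_2$. Each area exceeds $1/2$ by strict convexity. The union of the sectors lies in the region
$$|\xi_1|\leq1,\qquad0\leq\xi_2\leq1-\pr{z}{u(e)}\,\xi_1,$$
which has area $2$. So $|\Sigma_2-\Sigma_1|<1$ everywhere, and $S<V$ unless $V=0$. By Step 1, $V=0$, and then $S=0$ as well.

\medskip\noindent\emph{Step 3: conclusion.}
Now $D$ is constant and $\beta_\pm=0$. So $(w_+/N_+,-w_-/N_-)$ is a positively oriented frame. Its determinant must be $D$, which gives $N_+N_-=2$. Computing the area of the unit disc with the parametrizations $z$, $e$ and $w_\pm/N_\pm$ gives
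$$\int1=\int\sigma=\int\frac{1+\sigma}{N_+^2}=\int\frac{1+\sigma}{N_-^2}.$$
Therefore $\int(1+\sigma)(1/N_+-1/N_-)^2=0$, and $N_\pm=\sqrt2$. By \eqref{eq-beta}, $\sigma=1$. Hence $z''=-z$, and $z$ describes an ellipse.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-hilbert}]
Let $X$ be a Hilbert space. By Lemma \ref{lem-unique} and scaling, best replies are unique in every private game of spread at most $1$. All its mixed equilibria are therefore pure, and $\kappa(X)\geq1$. Every frame has $N(t)=\sqrt{1+t^2}$ and $t_*=1$, so $\kappa(X)=1$ by Lemma \ref{lem-upper}.

Conversely, suppose that $\kappa(X)\geq1$. By Theorem \ref{thm-existence} the norm is regular, and by Lemma \ref{lem-upper} every frame satisfies \eqref{eq-onesided}. By Lemma \ref{lem-ellipse} every two-dimensional subspace is Euclidean. The parallelogram law thus holds, $X$ is a Hilbert space, and $\kappa(X)=1$.
\end{proof}

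\section{The robust classifier}\label{sec-robust}

Let $d=\dist(K_+,K_-)$. Suppose that the types are the realisations of uncertain data, and take as uncertainty set of each data point the convex hull of its possible positions. Then $K_\pm$ are the two sets separated by the robust SVM of \cite{SbiCou}, whose hyperplane lies at the optimal distance $d/2$ from both. In a private game the players optimize only their expected distance to the hyperplane, for their realised class. Nevertheless, under small uncertainty every equilibrium is nearly optimal for the robust problem.

\begin{theorem}\label{thm-robust}
Let $X$ have a regular norm. There are $\kappa_0,C>0$ with the following property. Consider a private game of spread at most $\kappa_0$ with independent types, in which every $A_i$ is within Hausdorff distance $\delta d$ of $K_+$ and every $B_j$ is within Hausdorff distance $\delta d$ of $K_-$. Then in every equilibrium, and for all $i$ and $j$, the hyperplane $H(x_i,y_j)$ separates $K_+$ from $K_-$, and
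$$\dist(H(x_i,y_j),K_\pm)\geq\big(\tfrac12-C\sqrt\delta\,\big)\,d .$$
\end{theorem}

\begin{proof}
Take $\kappa_0$ and $c_1$ from Lemma \ref{lem-growth}. We may assume that $d=1$ and $\delta\leq1$. By that lemma, every equilibrium is pure, and its hyperplanes separate $K_+$ from $K_-$ because $f>0$.

By independence, all types of the first player face the same law $\nu$ of the opponent's point. Let
$$F_i=\int v_{A_i}(\cdot,y)\,d\nu(y),\qquad F=\int v_{K_+}(\cdot,y)\,d\nu(y).$$
Then $F$ is $1$-Lipschitz on $K_+$, and $F\leq F_i\leq F+\delta$ on $A_i$. Let $\bar x$ maximize $F$ on $K_+$, and choose $x'\in A_i$ with $\|x'-\bar x\|\leq\delta$. We get
$$F(x_i)\geq F_i(x_i)-\delta\geq F_i(x')-\delta\geq F(\bar x)-2\delta .$$
By Lemma \ref{lem-growth}, every $x_i$ is within $\Delta=\sqrt{2\delta/c_1}$ of $\bar x$. In the same way, all the $y_j$ are within $\Delta$ of a common point. Hence $|F-v_{K_+}(\cdot,y_j)|\leq2\Delta$ for every $j$. By Lemma \ref{lem-point},
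$$v_{K_+}(x_i,y_j)\geq\max_{K_+}v_{K_+}(\cdot,y_j)-2\delta-4\Delta\geq\tfrac12-2\delta-4\Delta .$$
The estimate for $K_-$ is symmetric.
\end{proof}

\begin{remark}
Regularity cannot simply be dropped, even when $\delta=0$. In $L^p$ with $1<p<2$, take a frame with $N(t)=(1+|t|^p)^{1/p}$, and any $0<r\leq1/16$. The density of $\omega$ is even, and it decreases on $(0,\ell]$ for small $\ell\leq2r$. Give both players the class $[-r,\ell+r]$ on their respective lines. For $\lambda=1/2$, the function \eqref{eq-F} is convex and is maximal at both $0$ and $\ell$. So the game of \cite{SbiCou} has a mixed equilibrium in which each player chooses $0$ or $\ell$ with equal probability, and its hyperplane is not optimal with probability $1/2$. Giving each player two identical types turns this into a pure equilibrium of a private game with $\delta=0$.
\end{remark}

\section{Conclusion}

With full information, the pure equilibria of the SVM game have the same description in all smooth reflexive spaces \cite{SbiCou}. With private data, their existence depends on the geometry of the space. They exist for all sufficiently separated classes exactly when the norm is regular, and this can be arranged by renorming exactly when the space is isomorphic to a Hilbert space. Hilbert spaces themselves are the only ones in which existence persists until the diameter of the classes reaches their distance. Since $0<\kappa(X)<1$ for every other regular norm, it would be interesting to estimate $\kappa(X)$ sharply in terms of the first three derivatives of the norm.

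\end{document}
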